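# HOW MANY HISTORICAL CHOICES ARE NEEDED BEYOND LOGIT? AN EXACT THRESHOLD FOR GENERIC IDENTIFICATION WITH REGULAR I.I.D. ERRORS AND MANY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Past choices reveal part of an individual's latent consideration set. Guevara (2026) uses them to estimate a Logit model as the history grows, and asks whether the approach extends to fixed histories and to other models. This article determines how far it can be taken when utility is linear and errors are i.i.d. from a known distribution $F$, whose density $f$ is positive, analytic and regular in the tails. Attributes and consideration sets are constant over $R$ historical choices and one current choice. Let $r$ be the dimension of the space spanned by the translates of $f/F$. Once the universal set is large enough, given $F$ and $R$, the following holds for almost all attributes and distributions of the consideration set: a nonzero coefficient vector is identified if and only if $R\ge r+1$. Logit thus needs two historical choices. Errors that are maxima of $s$ independent Gumbel variables with distinct scales need exactly $s+1$. For independent Probit, no fixed number works across all sizes of the universal set. The lower bound applies to every estimator and also covers ratios of coefficients.

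## 1. INTRODUCTION

An alternative may be chosen rarely because it is unattractive or because few people consider it. Repeated choices help to separate these explanations, since anything an individual has chosen must have been considered. Histories are usually much shorter than the list of available alternatives, however. It therefore matters whether the required length of the history can be bounded regardless of the size of that list.

A first line of work treats the consideration set as latent in a cross section (Manski, 1977). When its distribution is left essentially unrestricted, preferences are in general only partially identified (Barseghyan et al., 2021).

A second line relies on the Logit model. Building on McFadden (1978), Crawford et al. (2021) use observed choices to difference out the latent set, under a condition amended in their 2022 correction. Guevara (2026) studies a Logit curtailed to the alternatives in the individual's history, as the number $R$ of historical choices grows. He lists fixed $R$, and models without independence of irrelevant alternatives (IIA), as open directions.

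A third line is nonparametric. Aguiar and Kashaev (2021) obtain identification with $J$ alternatives from $2J+1$ choices, or from fewer when the family of possible consideration sets is sparse. They expect this trade-off to be unavoidable in a nonparametric model. This leaves open which parametric models escape it.

This article answers that question for linear random utility models with regular analytic i.i.d. errors. For generic designs with sufficiently many alternatives, the required number of historical choices is one plus the dimension of the space spanned by the translates of $f/F$. The upper bound gives a family of models that violate IIA and can still be estimated from short histories. The lower bound, which is the main contribution, shows that below the threshold a change in preferences can be offset exactly by a change in consideration.

The closest methodological precedents concern a different problem, binary choice with additive fixed effects. Chamberlain (2010) showed that the logistic distribution is special with two periods. Johnson (2004) and Davezies et al. (2023) found that longer panels admit moment conditions when the odds are sums of exponentials. The determinant used here for the upper bound follows that idea. The reduction of the lower bound to a spanning property follows Chamberlain (2010) and Bonhomme (2012). The new work lies in proving that property for every history length below the threshold.

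## 2. ESTABLISHING THE REQUIRED NUMBER OF HISTORICAL CHOICES

### 2.1 Problem Set-up and Notation

The universal set is $\Omega=\{1,\dots,J\}$, with attributes $x=(x_1,\dots,x_J)$, where $x_j\in\mathbb R^d$. Until Section 2.4, all individuals face the same $x$. Each of $N$ independent individuals draws a nonempty consideration set $C\subseteq\Omega$ from an unknown, unrestricted distribution $q$. She then makes $T=R+1$ choices from $C$, each time maximizing

$$U_j=v_j+\varepsilon_j,\qquad v_j=x_j'\beta^*. \tag{1}$$

The errors have a known distribution $F$ with density $f$. Write $\lambda=f/F$ and $F_C(t)=\prod_{j\in C}F(t-v_j)$. The choice probabilities are

$$p_j(C)=\int_{\mathbb R}\lambda(t-v_j)F_C(t)\,dt\quad (j\in C),\qquad p_j(C)=0\quad(j\notin C). \tag{2}$$

The researcher observes the history $y=(y_1,\dots,y_T)$, whose distribution is

$$\pi_{\beta^*,q}(y)=\sum_Cq(C)\prod_{s=1}^Tp_{y_s}(C). \tag{3}$$

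A vector $\beta$ is *observationally equivalent* to $\beta^*$ if $\pi_{\beta,q'}=\pi_{\beta^*,q}$ for some distribution $q'$. The vector $\beta^*$ is *identified* if no other vector is equivalent to it. Define the *order* of $F$ as

$$r=\dim E\in\{1,2,\dots,\infty\},\qquad E=\operatorname{span}\{v\mapsto\lambda(t-v):t\in\mathbb R\}. \tag{4}$$

"Almost every" refers to Lebesgue measure, taken on the simplex in the case of $q$.

***Proposition 1: Exact Threshold for Historical Choices***

*Let $\beta^*\neq0$ and assume the following.*

*(A1) I.i.d. errors. The errors are i.i.d. across alternatives, instances and individuals, and independent of $(C,x)$.*

*(A2) Homogeneity. $C$, $x$ and $\beta^*$ do not change across the $R+1$ instances.*

*(A3) Regularity. The density $f$ is positive and satisfies three conditions:*

- *(i) It extends holomorphically to a strip around $\mathbb R$, and $\bar f(t)=\sup_{|z-t|\le\eta}|f(z)|$ is integrable for some $\eta>0$.*
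- *(ii) $\int (f^{(k)})^2/f<\infty$ for every $k$.*
- *(iii) For every $\delta$, the ratio $\lambda(t+\delta)/\lambda(t)$ has limits in $[0,\infty]$ as $t\to+\infty$ and as $t\to-\infty$.*

*Then:*

*(a) If $R\le r$, there is a finite $K=K(F,R)$ such that the following holds for every $J\ge K$ and almost every $x$. Whenever $q$ is positive on all sets of size at most $K$, every $\beta$ in a neighborhood of $\beta^*$ is observationally equivalent to $\beta^*$.*

*(b) If $R\ge r+1$ and $J\ge(2d+1)(r+2)$, then $\beta^*$ is identified for almost every $x$ and $q$. It then has a $\sqrt N$-consistent and asymptotically normal estimator.*

Section 3 shows that (A3) covers the usual error distributions. Condition (i) has four consequences that will be used throughout. The functions $f$ and $F$ are bounded on a narrower strip. Each $f^{(k)}$ is bounded and integrable, by Cauchy's estimates. The probabilities in Eq. (2) are real analytic in $v$. Finally, $\lambda(t)\to0$ as $t\to+\infty$.

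### 2.2 From Historical Choices to Polynomial Relations

Call a nonzero homogeneous polynomial $Q$ a *relation* if $Q(p(C))=0$ for every $C$. A relation of degree $T$ gives a linear restriction on Eq. (3) that holds whatever $q$ may be. For Logit, IIA supplies the cubic relation

$$p_1p_2\left(e^{v_2}p_1-e^{v_1}p_2\right)=0.$$

The factor $p_1p_2$ makes it valid even when one of the two alternatives is not considered.

Part (b) will follow from relations of degree $r+2$. Part (a) rests on the converse, proved as Proposition 2 in the appendix: with enough alternatives and generic utilities, there is no relation of lower degree.

Both arguments use two standard facts about generic points. The second is a form of the argument of Sontag (2002); see also Amir et al. (2023).

***Lemma 1.*** *(a) Let $\mathcal E$ be a space of real analytic functions on $\mathbb R$, and fix integers $\alpha_1,\dots,\alpha_L\ge0$. For $(u_1,\dots,u_L)$ in an open set of full measure, the functionals $\phi\mapsto\phi^{(k)}(u_l)$, $k<\alpha_l$, have rank $\min(\sum_l\alpha_l,\dim\mathcal E)$ on $\mathcal E$.*

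*(b) Let $\Phi(\theta,u)$ be real analytic on $\Theta\times\mathbb R^e$, with $\Theta\subseteq\mathbb R^m$ open. For almost every $(u_1,\dots,u_L)$, each $\theta$ with $\Phi(\theta,\cdot)\not\equiv0$ satisfies $\Phi(\theta,u_l)=0$ for at most $m$ indices $l$.*

*Proof.* (a) Choose the points successively. Let $\mathcal E_0$ be the common kernel of the functionals already chosen, and let $s=\min(\alpha_l,\dim\mathcal E_0)$. The Wronskian of $s$ independent elements of $\mathcal E_0$ is not identically zero. Choosing $u_l$ off its zeros raises the rank by $s$. The stated rank is therefore attained somewhere, and the corresponding analytic minor is nonzero almost everywhere.

(b) At a zero of a nontrivial analytic function, some partial derivative, possibly of order zero, vanishes and has a nonzero gradient. Fix $m+1$ indices $l$ and such a $u$-derivative for each. Where the gradients are nonzero, the $m+1$ equations define a submanifold of codimension $m+1$ in $\Theta\times\mathbb R^{eL}$. Its projection on $\mathbb R^{eL}$ is null, and there are only countably many choices. ∎

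### 2.3 Proof of Proposition 1

**Part (a).** Since $\beta^*\ne0$, Proposition 2 applies for almost every $x$. It says that the arrays $p(C)^{\otimes T}$, $|C|\le K$, span all symmetric arrays on $\Omega^T$. Hence the linear map $q\mapsto\pi_{\beta,q}$, restricted to signed weights on these sets, has a right inverse $\Gamma_\beta$ that is continuous in $\beta$ near $\beta^*$. Put

$$q'=q+\Gamma_\beta\left(\pi_{\beta^*,q}-\pi_{\beta,q}\right). \tag{5}$$

Then $\pi_{\beta,q'}=\pi_{\beta^*,q}$. Summing over histories shows that $q'$ has total mass one. It is nonnegative for $\beta$ close to $\beta^*$, because the correction tends to zero and affects only sets of positive probability.

**Part (b).** Use the first $r+2$ choices. Let $\psi_1,\dots,\psi_r$ be a basis of $E$. For a set $S$ of $r+1$ alternatives and a vector $z$, define

$$\Delta_S(z,\beta)=\det\big[\,z_j,\ \psi_1(x_j'\beta),\dots,\psi_r(x_j'\beta)\,\big]_{j\in S}.$$

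Write $z(t)=(\lambda(t-v_j))_j$. Then $\Delta_S(z(t),\beta^*)=0$ for all $t$, so Eq. (2) gives $\Delta_S(p(C),\beta^*)=0$ whenever $S\subseteq C$.

For $j\in S$, let $\pi_{S,j}$ be the probability of the history that lists $S$ in increasing order and then repeats $j$. The observable function

$$\ell_S(\beta)=\Delta_S\big((\pi_{S,j})_j,\beta\big)=\sum_{C\supseteq S}q(C)\,\Delta_S(p(C),\beta)\prod_{j\in S}p_j(C) \tag{6}$$

vanishes at $\beta^*$. By the same reasoning, it vanishes at every observationally equivalent $\beta$. It remains to show that these equations determine $\beta^*$.

*Two properties of $E$.* The space $E$ is finite-dimensional and translation invariant, so $\partial=d/dv$ acts on it. Its elements tend to zero as $v\to-\infty$. All eigenvalues of $\partial$ therefore have positive real part, and $\operatorname{tr}\partial>0$.

It follows that $E$ is not preserved by $\phi(v)\mapsto\phi(\kappa v)$ for $\kappa\ne0,1$, since this would make $\partial$ similar to $\kappa\partial$. Nor is it preserved by $v\partial$, since then $\partial=[\partial,v\partial]$ would have trace zero.

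*Every nonzero false value can be detected.* Fix $\beta\notin\{0,\beta^*\}$, and suppose that $\Delta_S(z(t),\beta)=0$ for all $t$ and all attributes of $S$. Then for every $\phi\in E$ there is $\tilde\phi\in E$ with $\phi(w'\beta^*)=\tilde\phi(w'\beta)$ for all $w\in\mathbb R^d$. Nonzero elements of $E$ are nonconstant, so $\beta^*=\kappa\beta$ and $E$ is preserved by this dilation. That is impossible.

Choose attributes of $S$ for which the integrable function $G(t)=\Delta_S(z(t),\beta)F_S(t)$ is nonzero. Add one alternative, so that $C=S\cup\{e\}$. Then

$$\Delta_S(p(C),\beta)=\int G(t)F(t-v_e)\,dt. \tag{7}$$

If this vanished for all $v_e$, differentiating and taking Fourier transforms would give $\hat G\,\overline{\hat f}=0$. Now $f\le\lambda$ decays exponentially at $+\infty$. Thus $\hat f$ is the continuous boundary value of a nonzero function holomorphic in a strip, and it cannot vanish on an interval. This forces $G=0$, a contradiction. So Eq. (7) is a nontrivial analytic function of the attributes of $C$.

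*All nonzero false values are detected at once.* Take $2d+1$ disjoint sets $C_m=S_m\cup\{e_m\}$. By Lemma 1(b), for almost every $x$, each $\beta\notin\{0,\beta^*\}$ has $\Delta_{S_m}(p(C_m),\beta)\ne0$ for at least $d+1$ values of $m$. For such $m$, the weight $q(C_m)$ enters $\ell_{S_m}$ with a nonzero coefficient and enters no other $\ell_{S_{m'}}$.

The solutions $(\beta,q)$ of all the equations, with $\beta\notin\{0,\beta^*\}$ and $q$ unnormalized, therefore lie in finitely many submanifolds of codimension $d+1$. Their projection on $q$ is a null cone, which meets the simplex in a null set.

The value $\beta=0$ is also excluded. It would make the positive numbers $\pi_{S,j}$ equal, and Eq. (6) would then give $\Delta_S(\mathbf 1,\beta^*)=0$. This fails for almost every $x$, because $1\notin E$. Identification follows.

*Estimation.* Let $g\ne0$ and $\phi(v)=\lambda(t-v)$. The derivative of $\Delta_S(z(t),\beta)$ at $\beta^*$ in the direction $g$ is

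$$-\Delta_S\big(((x_j'g)\phi'(v_j))_j,\beta^*\big).$$

If it vanished for all $t$ and all attributes, then $g$ would be parallel to $\beta^*$ and $v\partial$ would preserve $E$. That is impossible. The argument from Eq. (7) through the dimension count can thus be repeated for this derivative, with $g$ in place of $\beta$. It shows that the Jacobian of $(\ell_{S_m})_m$ at $\beta^*$ has rank $d$ for almost every $x$ and $q$.

Replace each $\pi_{S,j}$ by its sample frequency. Minimize $\sum_m\ell_{S_m}^2$ over a compact set that excludes $0$ and has $\beta^*$ in its interior. The moment functions are smooth and bounded, with a unique population zero and a Jacobian of full rank. This moment estimator is therefore $\sqrt N$-consistent and asymptotically normal (Newey and McFadden, 1994). ∎

### 2.4 Individual-Specific Attributes

Continuous variation of attributes across individuals does not restore the usual rate of estimation below the threshold.

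***Corollary 1.*** *Assume (A1)–(A3), $\beta^*\neq0$, $R\le r$ and $J\ge K(F,R)$. Let $x$ be i.i.d. across individuals, with a density and finite second moments. Suppose that $q(C\mid x)>0$ for $|C|\le K$. For every $g\in\mathbb R^d$ there are distributions $q_N(\cdot\mid x)$ such that the total variation distance between the samples generated by $(\beta^*,q)$ and $(\beta^*+g/\sqrt N,q_N)$ tends to zero. Hence no estimator is $\sqrt N$-consistent uniformly over consideration distributions and over $\beta$ near $\beta^*$.*

*Proof.* For each $x$, use Eq. (5), with the Moore–Penrose right inverse, if that inverse exists and the result is nonnegative. Otherwise keep $q$. For almost every $x$ the first case holds for all large $N$, and the two conditional distributions of the history coincide.

In the second case, their squared Hellinger distance is at most that between the two distributions of the $TJ$ utilities. By (A3)(ii), this is at most $c\|x\|^2/N$. Dominated convergence gives a squared distance of $o(1/N)$ per individual, and thus $o(1)$ for the sample. The last claim follows because $\|g\|$ is arbitrary. ∎

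## 3. EXAMPLES

Table 1 reports the threshold for several error distributions.

**Table 1. Historical Choices Required for Generic Identification in Large Universal Sets**

| Error distribution | Order $r$ | Smallest $R$ |
|---|---|---|
| Gumbel (Logit) | 1 | 2 |
| Maximum of $s$ independent Gumbel variables with distinct scales | $s$ | $s+1$ |
| Normal (independent Probit), logistic, Student $t$ | $\infty$ | No fixed value |

The first two rows correspond to

$$F(t)=\exp\Big(-\sum_{k=1}^sc_ke^{-\mu_kt}\Big),\qquad c_k>0,\quad 0<\mu_1<\dots<\mu_s.$$

Here $E$ is spanned by the functions $e^{\mu_kv}$. Condition (A3)(i) holds because $\operatorname{Re}e^{-\mu_kz}\ge e^{-\mu_k\operatorname{Re}z}/\sqrt2$ when $|\operatorname{Im}z|\le\pi/(4\mu_s)$. Condition (ii) holds because each $f^{(k)}/f$ is a polynomial in $e^{-\mu_1t},\dots,e^{-\mu_st}$. Condition (iii) holds because a single exponential dominates $\lambda$ in each tail.

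The case $s=2$ is the two-component extreme value distribution of Rossi et al. (1984). For instance, if $F(t)=\exp(-e^{-t}-e^{-2t})$, then for any three alternatives and any $q$,

$$\det\begin{pmatrix}\pi(1,2,3,1)&e^{v_1}&e^{2v_1}\\ \pi(1,2,3,2)&e^{v_2}&e^{2v_2}\\ \pi(1,2,3,3)&e^{v_3}&e^{2v_3}\end{pmatrix}=0.$$

Among i.i.d. errors, only the Gumbel distribution gives IIA (Yellott, 1977). IIA is therefore not necessary for eliminating latent consideration sets with a history of fixed length.

For the last row, $f^{(k)}/f$ is polynomial or bounded, and the rest of (A3) follows from the explicit densities and their tails. In all three cases $\lambda$ grows at most polynomially. If $r$ were finite, the complexification of $E$ would contain an eigenfunction $e^{\mu v}$ with $\operatorname{Re}\mu>0$. No finite combination of translates of $\lambda$ grows that fast, so $r=\infty$.

Identification at a fixed $R$ does not make the curtailed Logit consistent at that $R$. Suppose that everyone considers the same two alternatives, with probabilities $p$ and $1-p$. Among individuals who choose both, the odds of the last choice are

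$$\frac{p}{1-p}\cdot\frac{1-p^R}{1-(1-p)^R}.$$

The curtailed Logit fits these odds, which differ from $p/(1-p)$ for every $R\ge1$ unless $p=1/2$. This is the same kind of selection problem addressed in the correction to Crawford et al. (2021), and Eq. (6) avoids it.

## 4. CONCLUSION

Under (A1)–(A3), the number of historical choices needed for generic identification in a large universal set is exactly $r+1$. Logit is the first member of an infinite family with finite thresholds. Outside that family, any fixed history length fails once there are enough alternatives, even when the error distribution is known. The equivalent values fill a neighborhood of $\beta^*$, so ratios of coefficients are affected as well as their scale.

Three limits of the result should be noted. First, the proof gives no explicit value of $K$. With a fixed universal set, sufficiently long histories still identify the model (Aguiar and Kashaev, 2021). Second, the lower bound assumes that all sets of size at most $K$ have positive probability and that the researcher leaves $q$ unrestricted. Sparsity or a parametric model of consideration may restore identification. Third, Nested Logit and Logit Mixture models have dependent errors and are not covered.

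## Appendix

**Proposition 2: Absence of Relations Below the Threshold**

*Assume (A3) and let $T\le r+1$ be a positive integer. There is a finite $K$ such that, for every $J\ge K$ and almost every $v\in\mathbb R^J$, no nonzero homogeneous polynomial of degree $T$ vanishes at all $p(C)$ with $|C|\le K$.*

The proof groups alternatives into clusters of nearly equal utility. A relation then becomes a polynomial identity in the numbers of alternatives considered from each cluster. That identity extends to complex values of these numbers, where its asymptotic behavior shows it to be a consequence of probabilities summing to one.

### 1. Setup and Definitions

It suffices to find one $K\ge T$ and one $v\in\mathbb R^K$ without a relation of degree $T$. Analyticity then gives the same conclusion for almost every $v\in\mathbb R^K$. For larger $J$, restrict any candidate polynomial to $K$ alternatives that include the variables of one of its monomials. We therefore suppose, for a contradiction, that a relation exists for every $K\ge T$ and every $v$.

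For $T\le2$ this is impossible, as evaluation at singletons and then at pairs shows. Multiplying by $\sum_jp_j$ raises the degree of a relation. We may thus assume that $T\ge3$, and that either $r=\infty$ or $T=r+1$.

Let $L=4T^2$. Given cluster centers $u_1,\dots,u_L$, define

$$\gamma_l(t)=-\ln F(t-u_l),\qquad h_{lk}(t)=\frac1{k!}\,\partial_u^k\lambda(t-u)\Big|_{u=u_l}\quad(0\le k<T).$$

Write $h=(h_{lk})$ and $h_0=(h_{l0})_l=-\gamma'$. Let $\mathcal V\subseteq\mathbb R^{LT}$ be the span of the vectors $h(t)$. Choose the centers so that:

- **(G1)** For any $0\le\alpha_l\le T$, the functions $h_{lk}$ with $k<\alpha_l$ span a space of dimension $\min(\sum_l\alpha_l,r)$.
- **(G2)** For any real $c_j$ and $t_j$, if $\sum_{j=1}^{2T}c_j\gamma(t_j)=0$, then $\sum_{j=1}^{2T}c_jh(t_j)=0$.

Lemma 1(a), applied to $E$, gives (G1) for almost all centers. For (G2), apply Lemma 1(b) to $\sum_jc_j\ln F(t_j-u)$, which has $4T<L$ parameters. If this function vanishes at every center, it vanishes for all $u$, and so do its derivatives.

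For $n\in\mathbb C^L$ with all $\operatorname{Re}n_l\ge T$, put

$$A(n)=\int h(t)e^{-n\cdot\gamma(t)}dt.$$

The derivative $\lambda^{(k)}$ is a polynomial in the ratios $f^{(j)}/F$, of degree at most $k+1\le T$ and with no constant term. Hence

$$\big|h_{lk}(t)e^{-n\cdot\gamma(t)}\big|\le c\sum_{j\le k}|f^{(j)}(t-u_l)|. \tag{8}$$

So $A$ is bounded and continuous, and it is holomorphic in the interior of its domain. Integrating the derivative of $e^{-n\cdot\gamma(t)}$ gives

$$\sigma(n,A(n))=1,\qquad\text{where }\ \sigma(n,a)=\sum_ln_la_{l0}. \tag{9}$$

All polynomials $P(n,a)$ below have degree at most $T$ in $n$ and at most $T$ in $a$. Given a set $S_0$ of clusters, call $P$ *admissible* if, for each $l\notin S_0$, every monomial that involves $n_l$ or some $a_{lk}$ is divisible by $n_la_{l0}$.

### 2. Proof That a Relation Yields an Identity

**Claim 1.** *There are a set $S_0$ with $1\le|S_0|\le T$ and an admissible $P$, homogeneous of degree $T$ in $a$ and nonzero on $\mathbb R^L\times\mathcal V$, such that $P(n,A(n))\equiv0$.*

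Fix $M\ge2T$. Give cluster $l$ the $M$ alternatives with utilities $u_l+\epsilon,\dots,u_l+M\epsilon$. Write a relation for this design as

$$\sum_{1\le|D|\le T}\Big(\prod_{j\in D}p_j\Big)H_{D,\epsilon},$$

where $H_{D,\epsilon}$ is homogeneous of degree $T-|D|$ in $(p_j)_{j\in D}$.

Let $\alpha_l(D)$ count the members of $D$ in cluster $l$, and let $w_0<w_1<\cdots$ be their utilities. Replace their probabilities by the divided differences $a_{lk}=p[w_0,\dots,w_k]$, $k<\alpha_l(D)$. This is an invertible linear change of the variables of $H_{D,\epsilon}$. Normalize the whole vector of resulting coefficients to have length one. Along a sequence $\epsilon\to0$, the polynomials converge to limits $H_D(a)$ that are not all zero.

Suppose that $C\supseteq D$ has $n_l\ge T$ members in each cluster $l$. The divided differences of $p(C)$ then converge to $A_{lk}(n)$. The integrands clearly converge, so only domination needs to be checked. Apart from factors bounded by one, the integrand is

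$$\sum_{i=0}^kf(t-w_i)\prod_{j\ne i}\frac{F(t-w_j)}{w_i-w_j}.$$

This is holomorphic in $(w_0,\dots,w_k)$ near $(u_l,\dots,u_l)$, because it is an antisymmetric holomorphic function divided by the Vandermonde determinant. The maximum principle on a small fixed polydisc with distinct radii bounds it by $c\bar f(t-u_l)$. Passing to the limit therefore gives, for every $C$ with counts $n_l\geq T$,

$$\sum_{D\subseteq C}G_D(A(n))=0,\qquad G_D(a)=H_D(a)\prod_la_{l0}^{\alpha_l(D)}. \tag{10}$$

If $H_D\ne0$, then $G_D$ is nonzero on $\mathcal V$. Indeed, when $|D|\le r$, the variables of $H_D$ are independent on $\mathcal V$ by (G1). Otherwise $|D|=T$ and $H_D$ is constant.

Choose an inclusion-minimal $D_0$ with $H_{D_0}\ne0$. Let $\alpha=\alpha(D_0)$ and $S_0=\{l:\alpha_l>0\}$. Average Eq. (10) over all $C\supseteq D_0$ with counts $n$. This gives $P_M(n,A(n))=0$ on $\{T,\dots,M\}^L$, where

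$$P_M(n,a)=\sum_DG_D(a)\prod_l\frac{(n_l-\alpha_l)_{\alpha_l(D\setminus D_0)}}{(M-\alpha_l)_{\alpha_l(D\setminus D_0)}}$$

and $(z)_k$ is the falling factorial. The polynomial $P_M$ is admissible. It is nonzero on $\mathbb R^L\times\mathcal V$, since $P_M(\alpha,a)=G_{D_0}(a)$.

Some $S_0$ occurs for infinitely many $M$. For that $S_0$, consider the admissible polynomials that vanish at $(n,A(n))$ on $\{T,\dots,M\}^L$. They form a decreasing sequence of finite-dimensional spaces, which must stabilize. Thus some $P=P_M$ satisfies the identity at all integer points with $n_l\ge T$.

The function $P(n,A(n))/\prod_ln_l^T$ is bounded. A bounded holomorphic function on a right half-plane that vanishes at all large integers is zero, by the Blaschke condition. Applying this fact to one variable at a time proves the claim.

### 3. Proof That the Leading Parts Vanish on Linear Spaces

From now on, regard polynomials as functions on $\mathbb R^L\times\mathcal V$ or its complexification. Split $P$ into parts $P_{sm}$, homogeneous of degree $s$ in $n$ and $m$ in $a$. Give $P_{sm}$ the *weight* $s-m/2$. A nonzero part of largest weight is a *leading part*.

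**Claim 2.** *Suppose that $P(n,A(n))\equiv0$, and let $P^*$ be a leading part. If $t_1,\dots,t_e$ are simple zeros of $\xi\cdot h_0(t)$, with $\xi\in\mathbb R^L$, then $P^*(\xi,\cdot)$ vanishes on the span of $h(t_1),\dots,h(t_e)$.*

Simple zeros persist when $\xi$ is perturbed. By continuity, it suffices to prove the claim for almost every $\xi$.

By (A3)(iii), the direction of $h_0(t)$ converges in both tails. For almost every $\xi$, the zeros of $\xi\cdot h_0$ therefore lie in a bounded interval. A multiple zero requires $-\xi_1$ to be a critical value of $\sum_{l>1}\xi_lh_{l0}/h_{10}$. By Sard's theorem, almost every $\xi$ thus has finitely many zeros $t_1>\dots>t_e$, all simple.

For fixed real $n$ with $n_l\ge T$, as $\tau\to\infty$,

$$\sqrt\tau\,A(n+\mathrm i\tau\xi)-\sum_jc_j(\xi)\,e^{-\mathrm i\tau\xi\cdot\gamma(t_j)}e^{-n\cdot\gamma(t_j)}h(t_j)\longrightarrow0 \tag{11}$$

in measure on bounded sets of $\xi$. Here $c_j(\xi)=e^{\pm\mathrm i\pi/4}\sqrt{2\pi/|\xi\cdot\gamma''(t_j)|}$ is nonzero and does not depend on $n$.

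To prove Eq. (11), insert a smooth compactly supported cutoff $0\le\chi\le1$ that equals one on $[-\omega,\omega]$. If all zeros lie in this interval, the integral containing $\chi$ has the stated expansion by the stationary phase formula (Hörmander, 1983, Section 7.7). The measure of the remaining $\xi$ in a bounded set tends to zero as $\omega\to\infty$.

Let $I_{lk}$ be coordinate $(l,k)$ of the integral containing $1-\chi$. Change variables from $t$ to $\gamma_l(t)$ and apply Plancherel's theorem:

$$\tau\int|I_{lk}|^2d\xi_l=2\pi\int\frac{|(1-\chi)h_{lk}e^{-n\cdot\gamma}|^2}{h_{l0}}\,dt.$$

By Eq. (8) and (A3)(ii), this tends to zero as $\omega\to\infty$, uniformly in $\tau$ and in the other coordinates of $\xi$. Eq. (11) follows.

Along a subsequence, Eq. (11) holds for almost every $\xi$ and all rational $n$ simultaneously. Fix such a $\xi$. Pass to a further subsequence on which the phases $e^{-\mathrm i\tau\xi\cdot\gamma(t_j)}$ converge, and absorb their limits into $c_j$. Let $w$ be the largest weight. Dividing the identity at $n+\mathrm i\tau\xi$ by $\tau^w$ gives

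$$\Pi\Big(\sum_jc_je^{-n\cdot\gamma(t_j)}h(t_j)\Big)=0,\qquad \Pi(a)=\sum_{s-m/2=w}\mathrm i^sP_{sm}(\xi,a). \tag{12}$$

By continuity, this holds for all real $n$ with $n_l\ge T$.

Form a basis of the span of the $h(t_j)$ by keeping each vector that is independent of its predecessors. In the argument of $\Pi$, the coordinate along a kept vector $h(t_j)$ is $c_je^{-n\cdot\gamma(t_j)}$ plus exponentials with later indices. The frequencies $\gamma(t_j)$ increase with $j$ in every coordinate. A monomial with exponents $m_j$ in these coordinates therefore has lexicographically smallest frequency $\sum_jm_j\gamma(t_j)$, with a nonzero coefficient.

By (G2) and the independence of the kept vectors, distinct monomials of degree at most $T$ have distinct smallest frequencies. If $\Pi$ were nonzero on the span, the smallest frequency among its monomials could not cancel in Eq. (12). This contradicts the linear independence of exponentials. Hence $\Pi$ vanishes on the span, and separating degrees in $a$ proves the claim.

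### 4. Proof That the Leading Parts Are Divisible by $\sigma$

**Claim 3.** *Suppose that $P(n,A(n))\equiv0$, with $P$ admissible if $r=\infty$. Every leading part has the form $P^*=\sigma P'$, with $P'$ admissible if $r=\infty$.*

*Finite order.* Here $r\ge2$, and (G1) shows that $\dim\mathcal V=r$ and that the $h_{l0}$ span an $r$-dimensional space. Apply Lemma 1(a) to that space, with $r-1$ points of which any one is counted twice. It gives a $\xi$ such that $\xi\cdot h_0$ has $r-1$ simple zeros with independent vectors $h(t_j)$. The same holds for all nearby $\xi$.

These vectors span the hyperplane $\{a\in\mathcal V:\sigma(\xi,a)=0\}$. By Claim 2, $P^*$ vanishes on an open piece of the smooth part of the real hypersurface $\sigma=0$. The bilinear form $\sigma$ has rank $r\ge2$, so it is irreducible and divides $P^*$.

*Infinite order.* Now $\mathcal V=\mathbb R^{LT}$. Fix $l_0\in S_0$ and substitute

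$$n_{l_0}=-\frac1{a_{l_00}}\sum_{l\ne l_0}n_la_{l0}$$

into $P^*$. Divisibility by $\sigma$ is equivalent to the resulting Laurent polynomial being zero. Each of its monomials has degree at most $T$ in $n$. By admissibility, it involves at most $T$ clusters outside $S_0$.

It therefore suffices to fix $S\supseteq S_0$ with $|S|=2T$, set all variables outside $S$ to zero, and show that the restriction $P^*_S$ satisfies

$$P_S^*(\xi_S,a_S)=0\quad\text{whenever}\quad\sum_{l\in S}\xi_la_{l0}=0, \tag{13}$$

for all $a_S$ in some nonempty open set.

Let $B=2T^2$, and choose a set $W$ of $B-1$ clusters outside $S$. These auxiliary clusters will be used to place the zeros required by Claim 2 without appearing in $P^*$. Let $H(t)$ collect the $2B-1$ independent functions $h_{l0}$, $l\in W$, and $h_{lk}$, $l\in S$, $k<T$. By Lemma 1(a), there is a nonempty open set of points $(t_1,\dots,t_B)$ on which:

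1. Any $B-1$ of the vectors $(h_{l0}(t_j))_{l\in W}$ are independent.
2. The vectors $H(t_j)$ and $H'(t_j)$ together span $\mathbb R^{2B-1}$.
3. No $h_0'(t_j)$ lies in the span of $h_0(t_1),\dots,h_0(t_B)$.

By property 3, the vectors $\xi$ for which every $t_j$ is a simple zero are dense among those for which every $t_j$ is a zero. Claim 2 and continuity give, for all $b\in\mathbb R^B$,

$$P^*\Big(\xi,\sum_jb_jh(t_j)\Big)=0\quad\text{whenever }\xi\cdot h_0(t_j)=0\text{ for all }j. \tag{14}$$

By property 1, there is a $b$ with no zero entry such that $\sum_jb_jh_{l0}(t_j)=0$ for all $l\in W$. By property 2, the map $(b,t)\mapsto\sum_jb_jH(t_j)$ is a submersion at that point. Every $a_S$ in some open set is therefore the $S$-part of a vector

$$a=\sum_jb_jh(t_j),\qquad a_{l0}=0\ \ (l\in W),$$

with all $b_j\ne0$ and properties 1–3 still in force.

Take $\xi_S$ as in Eq. (13), and set $\xi_l=0$ outside $S\cup W$. By property 1, choose $\xi_W$ so that $\xi\cdot h_0(t_j)=0$ for $j<B$. The equation for $j=B$ follows as well, since

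$$\sum_jb_j\,\xi\cdot h_0(t_j)=\sigma(\xi,a)=0.$$

Eq. (14) now gives $P^*(\xi,a)=0$. But $\xi_la_{l0}=0$ for every $l\notin S$, so admissibility gives $P^*(\xi,a)=P^*_S(\xi_S,a_S)$. This proves Eq. (13), and hence $P^*=\sigma P'$.

To see that $P'$ is admissible, fix $l\notin S_0$. Let $\sigma_0$ and $P_0'$ be obtained by setting the variables of cluster $l$ to zero. Modulo $n_la_{l0}$,

$$\sigma_0P'\equiv P^*\equiv\sigma_0P'_0.$$

The polynomial $\sigma_0$ is nonzero and free of those variables. Thus $n_la_{l0}$ divides $P'-P'_0$, as required.

### 5. Completion of the Proof

Start with the polynomial $P$ of Claim 1. For each leading part $\sigma P'$, subtract $(\sigma-1)P'$. By Eq. (9), the identity $P(n,A(n))\equiv0$ is preserved. So are the degree bounds and, when $r=\infty$, admissibility. The largest weight strictly decreases.

There are finitely many possible weights, so repeating this step ends with the zero polynomial. The original $P$ is therefore a multiple of $\sigma-1$. A nonzero multiple of $\sigma-1$ cannot be homogeneous in $a$, because its highest and lowest degrees in $a$ differ. This contradicts Claim 1 and proves Proposition 2. ∎
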